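# Almost All Causal Structures with Latent Variables Are Saturated

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal structure is saturated if it can realize every distribution over its visible variables. Ansanelli, Wolfe and Spekkens studied marginalized DAGs (mDAGs) with a fixed nodal ordering and up to four visible nodes, and found evidence that inequality constraints become ubiquitous among observational equivalence classes. Here, we show that this conclusion cannot be extended from the classes to the structures themselves. The fraction of saturated mDAGs falls from 75% to 29% as the number $n$ of nodes goes from two to four, but it is at least $1-e^{-\Omega(\sqrt n)}$ for large $n$. We also prove a lower bound on the confounding that saturation requires: almost every DAG needs a latent confounder with at least $0.186n$ children, although confounders with $O(\log n)$ children already realize every support. Finally, we quantify the limits of their classification rules. These rules fail to certify saturation for a fraction $e^{-\Theta(\sqrt n)}$ of mDAGs, and they cannot refute it for almost any of those. The comparison of supports confuses doubly exponentially many classes with the saturated class.

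## 1 Introduction

A causal hypothesis can be tested on observational data only if it forbids some distribution over the visible variables. A structure that forbids none is called *saturated*. It implies no conditional independence, no nested Markov constraint and no Bell-type inequality, and it has no quantum-classical gap. This article asks how common such structures are.

Ansanelli, Wolfe and Spekkens [1] sorted the mDAGs consistent with a fixed nodal ordering into observational equivalence classes, completely for three nodes and partially for four. The proportion of classes with inequality constraints, called *nonalgebraic*, is $0$ for two nodes, $1/3$ for three, and at least $85.2\%$ for four. They took this as evidence that such classes are generic.

Their claim is explicitly about classes, but the small cases suggest a stronger one. The saturated class contains 3 of the 4 mDAGs with two nodes, 34 of the 72 with three, and between 2134 and 2137 of the 7296 with four. The census of unlabelled mDAGs in Ref. [2] likewise finds a growing share of nonalgebraic structures.

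We show that this trend reverses: almost all mDAGs lie in a single class, the saturated one. The mechanism is delicate. A node can generate its value using a latent variable shared with the later nodes that are not its children. For the first nodes of a typical DAG, there are about $n/2$ of these. The confounders of a typical mDAG also have about $n/2$ children. The outcome is therefore decided by fluctuations of order $\sqrt n$, and we show that a suitable reordering of the nodes almost always succeeds.

We then ask whether much smaller confounders would do. The common-ancestor bound of Steudel and Ay [3] requires only logarithmic size in a typical DAG. We show that no comparison of supports [4], the strongest nondominance-proving rule of Ref. [1], can require more than this order. We give a new rule, based on random codes, which requires linear size.

The closest earlier asymptotic results concern *Markov* equivalence. Schmid and Sly [5] study the Markov equivalence classes of random DAGs, and Jahn, Eberhardt and Schulman [6] prove that these classes can be large for several kinds of random graphs. Markov equivalence ignores inequality constraints, which are the whole issue here.

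Section 2 collects background and Section 3 states the results. Sections 4 and 5 give rules for proving and disproving saturation, and Section 6 derives the results from them. Two longer proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 mDAGs and Their Realizable Distributions

An *mDAG* [7] is a pair $\mathfrak G=(\mathcal D,\mathcal B)$. Here $\mathcal D$ is a DAG on $V=\{1,\dots,n\}$, and $\mathcal B$ is a simplicial complex, that is, a downward-closed family of subsets of $V$ containing all singletons. Members of $\mathcal B$ are *faces*, and maximal faces are *facets*. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$.

As in Ref. [1], all counts refer to a fixed nodal ordering: an edge $u\to v$ requires $u<v$.

**Definition 1 (Realizability).** A distribution over finite-valued variables $(X_v)_{v\in V}$ is *realizable* by $\mathfrak G$ if it arises from equations
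$$X_v=f_v\big(X_{\mathrm{pa}(v)},(\lambda_F)_{F\ni v}\big),\tag{1}$$
where the $\lambda_F$ are independent finite-valued latent variables, one for each facet. A set of outcomes is a *realizable support* if it is the support of a realizable distribution.

Private noise and latent variables attached to smaller faces can be absorbed into the $\lambda_F$, so we use them freely.

We write $\mathfrak G\succeq\mathfrak G'$, and say that $\mathfrak G$ *observationally dominates* $\mathfrak G'$, if $\mathfrak G$ realizes every distribution that $\mathfrak G'$ realizes. Mutual dominance is *observational equivalence*. An mDAG is *saturated* if it realizes every distribution, and *algebraic* if all its nontrivial constraints are equalities. These notions, and the phrase "realizes every support", always refer to all finite cardinalities.

Let $\mathcal K_k$ be the complex of all sets of size at most $k$. We write $k^*(\mathcal D)$ for the least $k$ such that $(\mathcal D,\mathcal K_k)$ is saturated.

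### 2.2 Known Rules

The *skeleton* of an mDAG joins two nodes if they share a directed edge or a face. We use three results of Evans.

- **(E1)** Equivalent mDAGs have the same skeleton [7, Prop. 6.5].
- **(E2)** Distinct mDAGs without directed edges are inequivalent [7, Prop. 6.8].
- **(E3)** An mDAG is algebraic if and only if it is equivalent to a DAG without latent confounders, in some nodal ordering [8, Thm. 1.1].

The dominance-proving rules of Ref. [1, Sec. 4] are generated by the following three moves. Each turns $\mathfrak G$ into an mDAG $\mathfrak G'$ with $\mathfrak G\succeq\mathfrak G'$.

- **Structural Dominance.** Delete edges or faces.
- **HLP Edge-Adding** [9]. Add $x\to y$, provided that $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$ and every facet containing $x$ contains $y$.
- **Strong Facet-Adding** [1]. Let $C_1,\dots,C_r$ be faces with union $C$, and let $Y$ be a face disjoint from $C$. Suppose that $C\cup\mathrm{pa}(C)\subseteq\mathrm{pa}(y)$ for all $y\in Y$, and that every facet which meets $C$ and lies in no $C_i$ contains $Y$. Add the sets $C_i\cup Y$ and their subsets.

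We call $\mathfrak G$ *provably saturated* if these moves can turn it into a complete DAG without latent confounders. The mDAGs along the way may use any nodal ordering.

All the nondominance-proving rules of Ref. [1] are subsumed by the comparison of realizable supports [1, Sec. 5]. None of them can therefore separate an mDAG that realizes every support from the saturated class.

### 2.3 Typical mDAGs

Put $k_-=\lfloor n/2\rfloor-2$ and $k_+=\lceil n/2\rceil+1$. Call a complex *central* if $\mathcal K_{k_-}\subseteq\mathcal B\subseteq\mathcal K_{k_+}$. The next lemma is a quantitative form of work of Korshunov and Sapozhenko on Dedekind's problem.

**Lemma 1 (Consequence of Ref. [10, Thm. 1.7]).** *All but a fraction $e^{-\Omega(n^2)}$ of the simplicial complexes on $V$ are central.*

*Proof.* The cited theorem says that all but a fraction $e^{-\Omega(n^2)}$ of the antichains of subsets of $V$ contain only sets with sizes between $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil+1$. Taking maximal members and taking minimal nonmembers are both bijections from downward-closed families to antichains. Apply the theorem to each. For $n\ge6$, the resulting families contain all singletons. ∎

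Let $\mathcal D(n,p)$ contain each edge $u\to v$ with $u<v$ independently with probability $p$. Let $\mathfrak G(n,p)$ consist of $\mathcal D(n,p)$ and an independent, uniformly random complex. Then $\mathfrak G(n,\frac12)$ is a uniformly random mDAG. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Objectives and Results

### 3.1 Counting Structures and Counting Classes

**Theorem 1 (Almost all mDAGs are saturated).** *Among the $n$-node mDAGs:*

1. *the fraction that are not provably saturated is $e^{-\Theta(\sqrt n)}$, so all but a fraction $e^{-\Omega(\sqrt n)}$ are saturated;*
2. *the fraction that have an unrealizable support is at most $e^{-\Omega(n^2)}$.*

For four nodes, 5162 mDAGs are not provably saturated, and supports show that all but three of them are unsaturated [1, Sec. 7.3]. By Theorem 1, this success rate tends to zero. It does so even if supports of every size and cardinality are examined.

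Counting classes gives the opposite picture. For $n\ge4$, (E2) gives at least $2^{\binom n{\lfloor n/2\rfloor}}$ classes, while (E3) allows at most $3^{\binom n2}$ algebraic ones. The ubiquity suggested in Ref. [1] thus follows from Evans' results. Almost every *class* has inequality constraints, although almost no *mDAG* has any constraint.

### 3.2 How Large the Confounders Must Be

For $0<p<1$, let $\kappa(p)\in(0,1)$ be the solution of $\kappa\,(1-\ln\kappa)=1-p$.

**Theorem 2 (Saturation needs confounders of linear size).** *Fix $p\in(0,1)$ and $\varepsilon>0$. The following hold with high probability.*

1. *$k^*(\mathcal D(n,p))\ge(\kappa(p)-\varepsilon)n$.*
2. *For $\mathcal D=\mathcal D(n,\frac12)$,*
$$0.186\,n\le k^*(\mathcal D)\le\lceil n/2-\sqrt n/20\rceil,$$
*whereas $(\mathcal D,\mathcal K_k)$ realizes every support once $k\ge4\log_2n+1$.*
3. *If $p<(1-\ln2)/2\approx0.153$, then $\mathfrak G(n,p)$ is nonalgebraic and realizes every support.*

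The confounder size and the edge density behind Theorem 1 can therefore each be lowered by at most a constant factor.

### 3.3 Classes That Supports Cannot Distinguish

**Theorem 3 (Hidden classes).** *Let $n\ge26$. To each downward-closed family $\mathcal A$ of subsets of an $(n-26)$-element set, one can assign an $n$-node mDAG $\mathfrak G_{\mathcal A}$ that realizes every support, in such a way that*
$$\mathfrak G_{\mathcal A}\succeq\mathfrak G_{\mathcal A'}\iff\mathcal A\supseteq\mathcal A'.$$

Hence $2^{\Omega(2^n/\sqrt n)}$ classes have the same supports as the saturated class. This is optimal up to the constant in the exponent, since there are only $2^{O(2^n/\sqrt n)}$ mDAGs [11]. In particular, Conjecture 3 of Ref. [1], that every nondominance is witnessed by a support, is false.

## 4 A Rule for Establishing Saturation

**Definition 2 (Stuck sets and peelability).** A nonempty set $W\subseteq V$ is *stuck* if there is no $w\in W$ for which $W\setminus\mathrm{ch}(w)$ is a face. An mDAG is *peelable* if it has no stuck set.

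The sufficiency of this condition is a form of the criterion of Henson, Lal and Pusey [9]. The converse below shows that Facet-Adding certifies no further saturated mDAGs.

**Proposition 1 (Peeling Rule).** *An mDAG is provably saturated if and only if it is peelable. In particular, peelable mDAGs are saturated.*

*Proof.* Let $\mathfrak G$ be peelable. Removing one node at a time gives an order $w_1,\dots,w_n$ in which every set
$$F_i=\{w_i,\dots,w_n\}\setminus\mathrm{ch}(w_i)$$
is a face. Delete the edges that point backwards in this order, and keep only the faces contained in some $F_i$.

Now treat $i=1,\dots,n$ in turn. At stage $i$, each of $w_1,\dots,w_{i-1}$ is already a parent of every later node, and $F_i$ is the only facet containing $w_i$. HLP Edge-Adding supplies the edges from $w_i$ to the rest of $F_i$. We then keep only the singletons and the subsets of $F_{i+1},\dots,F_n$. The process ends with a complete DAG, which is saturated by the chain rule.

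For the converse, a complete DAG is peelable. It therefore suffices to show that if one move takes $\mathfrak G$ to a peelable $\mathfrak G'$, then $\mathfrak G$ is peelable. Fix a nonempty $W$, and choose $w\in W$ such that $X=W\setminus\mathrm{ch}_{\mathfrak G'}(w)$ is a face of $\mathfrak G'$.

*Structural Dominance.* The set $W\setminus\mathrm{ch}_{\mathfrak G}(w)$ lies in $X$, so it is a face of $\mathfrak G$.

*Edge-Adding.* The set $W\setminus\mathrm{ch}_{\mathfrak G}(w)$ equals $X$ unless $w=x$. In that case it lies in $X\cup\{y\}$, which is a face because $x\in X$.

*Facet-Adding.* We may assume that $X$ is not a face of $\mathfrak G$. Then $X$ meets $C$, and so does $W'=W\setminus Y$. Choose $w'\in W'$ such that $X'=W'\setminus\mathrm{ch}(w')$ is a face of $\mathfrak G'$. Since $X'$ avoids $Y$, it is a face of $\mathfrak G$.

If $w'\in C\cup\mathrm{pa}(C)$, then $Y\subseteq\mathrm{ch}(w')$, so $W\setminus\mathrm{ch}(w')=X'$. Otherwise, $X'$ contains both the nonempty set $W'\cap C$ and the node $w'\notin C$. A facet of $\mathfrak G$ containing $X'$ must then contain $Y$, and hence $W\setminus\mathrm{ch}(w')$. In both cases $W$ is not stuck. ∎

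The nodal ordering itself is rarely a valid peeling order. However, some early nodes have unusually many children and can be removed first, and each removal helps the remaining nodes. The next lemma says that this process almost never stalls.

**Lemma 2 (Peeling a random DAG).** *Let $k=\lceil n/2-\sqrt n/20\rceil$. For large $n$, the mDAG $(\mathcal D(n,\frac12),\mathcal K_k)$ is peelable with probability at least $1-ne^{-\sqrt n/2500}$.*

The proof is given in Appendix A.

## 5 Rules for Establishing Nonsaturation

### 5.1 The Limits of Supports

Call a set of nodes *independent* if no directed edge joins two of its members. Let $\alpha(\mathcal D)$ be the largest size of such a set.

**Proposition 2 (Realizing every support).** *Suppose that $I\cup I'\cup\{v\}$ is a face for all independent sets $I,I'$ and all nodes $v$. Then $\mathfrak G$ realizes every support. This holds in particular if $\mathcal K_{2\alpha(\mathcal D)+1}\subseteq\mathcal B$.*

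*Proof.* Let $S$ be a nonempty set of outcomes, and fix $z\in S$. For $x\in S$, the set
$$I_x=\{v:\ x_v\ne z_v,\ x_{\mathrm{pa}(v)}=z_{\mathrm{pa}(v)}\}$$
is independent. For each pair $\{x,y\}$ of distinct elements of $S$ and each node $v$, attach to the face $I_x\cup I_y\cup\{v\}$ a latent variable $\lambda_{\{x,y\},v}$ that is uniform on $\{x,y\}$.

Say that $x$ *wins at $v$* if $\lambda_{\{x,y\},v}=x$ for all $y\ne x$, and that $x$ *wins* if it wins at every node. At most one outcome wins at $v$, and $v$ can tell which. Every node of $I_x$ can tell whether $x$ wins.

Node $v$ outputs $x_v$ if all of the following hold:

- $x$ wins at $v$;
- the parents of $v$ have the values $x_{\mathrm{pa}(v)}$;
- either $v\notin I_x$ or $x$ wins.

If no $x$ meets these conditions, $v$ outputs $z_v$.

If $x$ wins, induction along the DAG shows that the outcome is $x$. If nothing wins, the outcome is $z$. Indeed, the first node to output some $x_v\ne z_v$ would lie in $I_x$, so $x$ would have won. Each $x\in S$ wins with positive probability, so the support is exactly $S$. ∎

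### 5.2 The Weighting Rule

Our new rule uses probabilities and so escapes Proposition 2. For weights $(a_v)$, write $a(U)=\sum_{v\in U}a_v$. For a probability distribution $(\rho_F)$ on the facets, write $\rho(v)=\sum_{F\ni v}\rho_F$.

**Proposition 3 (Weighting Rule).** *Let $\mathfrak G$ be saturated, and let $a_v\ge0$ for all $v$. Then there is a probability distribution $\rho$ on the facets such that the set*
$$T(\rho)=\{v:\ \rho(v)+a(\mathrm{pa}(v))<1\}$$
*satisfies $a(T(\rho))\le1$.*

The proof is given in Appendix B. The idea is to realize the uniform distribution on $N$ randomly chosen outcomes, where $X_v$ has about $N^{a_v}$ values. The facet $F$ supplies a share $\rho_F$ of the entropy. The nodes of $T(\rho)$ have too few possible inputs for their response functions to store the chosen outcomes. Their values must therefore fit by coincidence, which is possible only if their total weight is at most one.

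We use the rule in the following way. Suppose that $\beta>0$ and that $\beta a_v+a(\mathrm{pa}(v))\le1$ for all $v$ in a set $U$. Then $\rho(v)\ge\beta a_v$ on $U\setminus T(\rho)$, so
$$\sum_F\rho_F\,|F\cap U|=\sum_{v\in U}\rho(v)\ge\beta\,(a(U)-1).\tag{2}$$

## 6 Deriving the Results

### 6.1 Proof of Theorem 1

For large $n$, a central complex contains the complex $\mathcal K_k$ of Lemma 2, and adding faces preserves peelability. Lemmas 1 and 2 and Proposition 1 give the upper bound in part 1.

For the lower bound, let $\mathcal B$ be central. The set $V$ is stuck if every node has fewer than $n-k_+=\lfloor n/2\rfloor-1$ children. The numbers of children are independent, with laws $\mathrm{Bin}(n-v,\frac12)$. For large $n$, each $v\le2\sqrt n$ meets the condition with probability at least $1/3$. By Hoeffding's inequality, each $v>2\sqrt n$ fails it with probability at most $e^{-(v-3)^2/(2n)}\le\frac12$, and these bounds sum to $O(\sqrt n)$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, the set $V$ is stuck with probability at least $e^{-O(\sqrt n)}$.

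For part 2, a union bound gives
$$\Pr[\alpha(\mathcal D(n,p))\ge j]\le\binom nj(1-p)^{\binom j2}.\tag{3}$$
For fixed $p$ and $j=\lfloor k_-/2\rfloor$, this is $e^{-\Omega(n^2)}$. By Lemma 1 and Proposition 2, $\mathfrak G(n,p)$ then realizes every support with probability $1-e^{-\Omega(n^2)}$. ∎

### 6.2 Proof of Theorem 2

Write $\kappa=\kappa(p)$ and $y=\ln(1/\kappa)$, so that $1-\kappa-p=\kappa y$. Fix a small $\delta>0$, and set
$$\beta=\frac{pn}{y},\qquad a_v=\frac{1-\delta}{\beta}\,e^{-yv/n}.$$
Bounding a sum by an integral gives
$$\mathbb E\,a(\mathrm{pa}(v))\le(1-\delta)(1-e^{-yv/n})=1-\delta-\beta a_v.$$
Each weight is $O(1/n)$. By Hoeffding's inequality, with high probability $\beta a_v+a(\mathrm{pa}(v))\le1$ for every $v$. On this event, Eq. (2) with $U=V$ gives
$$k^*\ge\beta(a(V)-1)=\frac{(1-\delta)(1-\kappa)-p}{y}\,n-O(1).$$
The coefficient tends to $\kappa$ as $\delta\to0$. This proves part 1.

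For part 2, we have $\kappa(\frac12)=0.1866\ldots$, and Lemma 2 gives the upper bound. Eq. (3) gives $\alpha(\mathcal D)\le2\log_2n$ with high probability, so Proposition 2 applies.

For part 3, the assumption on $p$ is equivalent to $\kappa(p)>\frac12$. By part 1 and Lemma 1, with high probability $\mathfrak G(n,p)$ is unsaturated and has a complete skeleton. If it were algebraic, (E3) and (E1) would make it equivalent to a complete DAG, which is saturated. The claim about supports was proved in Section 6.1. ∎

### 6.3 Proof of Theorem 3

Split $V$ into a set $\Gamma$ of 26 nodes and a set $Z$ of $n-26$ nodes. The directed edges form two disjoint complete DAGs of 13 nodes each inside $\Gamma$. Given a downward-closed family $\mathcal A$ of subsets of $Z$, the faces of $\mathfrak G_{\mathcal A}$ are the sets $F$ such that
$$|F\cap\Gamma|\le5\quad\text{or}\quad F\cap Z\in\mathcal A.$$
An independent set has at most two nodes in $\Gamma$, so Proposition 2 shows that $\mathfrak G_{\mathcal A}$ realizes every support. If $\mathcal A\supseteq\mathcal A'$, then Structural Dominance gives $\mathfrak G_{\mathcal A}\succeq\mathfrak G_{\mathcal A'}$.

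Conversely, suppose that $\mathfrak G_{\mathcal A}\succeq\mathfrak G_{\mathcal A'}$ and $A\in\mathcal A'\setminus\mathcal A$. The set $\Gamma\cup A$ is a face of $\mathfrak G_{\mathcal A'}$, so both mDAGs realize every marginal on it. No directed edge enters this set from outside. The restriction of $\mathfrak G_{\mathcal A}$ to $\Gamma\cup A$ is therefore saturated.

Apply the Weighting Rule to this restriction. Give weight $2$ to each node of $A$, and weight $\frac18(\frac78)^{j-1}$ to the $j$-th node of each complete DAG. The nodes of $A$ have no parents and are too heavy to lie in $T(\rho)$, so they all have $\rho(v)=1$. Thus $\rho$ is supported on facets containing $A$. Since $A\notin\mathcal A$, each of these has at most five nodes in $\Gamma$.

On $\Gamma$ we have $8a_v+a(\mathrm{pa}(v))=1$. Eq. (2) now gives
$$5\ge8\,(a(\Gamma)-1)=8-16\left(\tfrac78\right)^{13}>5.1,$$
a contradiction. ∎

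## 7 Conclusion

Almost every observational equivalence class has inequality constraints, while almost every mDAG is saturated. The potential for a quantum-classical gap is accordingly generic among classes and rare among mDAGs. These are statements about the counting measure of Ref. [1]. A typical mDAG has exponentially many confounders, and we do not propose it as a model of a typical experiment.

For the rules of Ref. [1], the rate $e^{-\Theta(\sqrt n)}$ is tight. Outside the provably saturated mDAGs, those rules almost never settle saturation, so a classification for large $n$ needs tools that use probabilities. The Weighting Rule is one such tool.

Two gaps remain. First, we have determined the order of $k^*$ for a typical DAG, but its leading constant is only located between $0.186$ and $1/2$. Second, we have not determined the true fraction of unsaturated mDAGs. It is at least $2^{-n^2/8-O(n)}$: if the complex is central and the first $k_++1$ nodes are independent, giving them weight $2$ violates the Weighting Rule. By Proposition 1, lowering the upper bound to $e^{-\omega(\sqrt n)}$ would require a new dominance-proving rule.

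## Appendix A: Proof of Lemma 2

Put $\Delta=n-2k$, so that $0\le\Delta\le\sqrt n/10$ for large $n$. A set $W$ of size $m$ is stuck exactly when each of its nodes has fewer than $m-k$ children in $W$. This forces $m>k$.

Suppose that $W$ is a stuck set of maximum size $m$. If some $v\notin W$ had fewer than $m-k$ children in $W$, then $W\cup\{v\}$ would also be stuck. Hence
$$v\in W\iff|\mathrm{ch}(v)\cap W|<m-k.\tag{4}$$
For a given $m$, Eq. (4) defines a unique set $W_m$: scan $v=n,n-1,\dots,1$, accepting or rejecting each node. It suffices to show that $\Pr[|W_m|=m]\le e^{-\sqrt n/2500}$ for every $k<m\le n$.

Once $i$ nodes have been accepted, the next node is rejected with conditional probability
$$\pi_i=\Pr[\mathrm{Bin}(i,\tfrac12)\ge m-k]<1,$$
because its outgoing edges have not yet been examined. Continue this Markov chain indefinitely. The number $R$ of rejections before the $m$-th acceptance is a sum of independent variables $R_0,\dots,R_{m-1}$, with $\Pr[R_i=g]=(1-\pi_i)\pi_i^g$.

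Put $r=n-m$ and $o_i=\pi_i/(1-\pi_i)$. For $0<\eta<1$, we have $\mathbb E(1-\eta)^{R_i}=(1+\eta o_i)^{-1}$. The event $|W_m|=m$ implies $R\le r$, so Markov's inequality gives
$$\Pr[|W_m|=m]\le(1-\eta)^{-r}\prod_{i=0}^{m-1}(1+\eta o_i)^{-1}.\tag{5}$$

Let $i_0=2(m-k)$, and note that $m-i_0=r-\Delta$. The odds $o_i$ are nondecreasing in $i$, and $o_{i_0}\ge1$ by symmetry of the binomial distribution.

*Case 1: $r\ge5\sqrt n$.* For $i_0+2\sqrt n\le i<m$, the binomial mean exceeds $m-k$ by at least $\sqrt n$. Hoeffding's inequality gives $1-\pi_i\le e^{-2}$, so $o_i>6$. There are at least $r-\Delta-2\sqrt n-1\ge r/2$ such indices. With $\eta=1/10$, the right side of Eq. (5) is at most
$$(0.9\sqrt{1.6})^{-r}\le e^{-r/10}\le e^{-\sqrt n/2}.$$

*Case 2: $r<5\sqrt n$.* Here $i_0=n-O(\sqrt n)$. Let $i_1=i_0-\lfloor\sqrt n/2\rfloor$. By the central limit theorem, $\pi_{i_1}\to\Phi(-\frac12)=0.3085\ldots$ uniformly in $r$, where $\Phi$ is the standard normal distribution function. Thus $o_{i_1}\ge0.44$ for large $n$, and
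$$\sum_{i<m}\min(o_i,1)\ge0.44\,(m-i_1)+0.56\,(m-i_0)=r-\Delta+0.44\lfloor\sqrt n/2\rfloor\ge r+\frac{\sqrt n}{10}.$$
Use $1+\eta t\ge(1+\eta)^t$ for $0\le t\le1$, and take $\eta=1/100$. The right side of Eq. (5) is at most
$$(1-\eta^2)^{-5\sqrt n}(1+\eta)^{-\sqrt n/10}\le e^{-\sqrt n/2500}.\qquad∎$$

## Appendix B: Proof of the Weighting Rule

The latent cardinalities are unrestricted, which obstructs a direct count of realizations. We first show that many outcomes already occur on a small *box*, meaning a product of nonempty subsets of the latent state spaces. Restricting the latent variables to few values is also the basis of Fraser's algorithm [4]. The random sampling below is in the spirit of soft covering [12, 13].

**Lemma 3 (Small boxes).** *Let $\lambda_1,\dots,\lambda_d$ be independent finite-valued variables, and let $\ell\ge0$ be an integer. There is a random box with at most $2^{\ell+d}$ points that meets each fixed set of probability at least $2^{-\ell}$ with probability at least $(2(\ell+d+1))^{-2d}$.*

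*Proof.* We use induction on $d$, the case $d=0$ being trivial. Choose $i$ uniformly from $\{0,\dots,\ell+1\}$. The first side of the box consists of the values of $2^{\ell+1-i}$ independent copies of $\lambda_1$. For the other sides, independently take the random box for $\lambda_2,\dots,\lambda_d$ with parameter $i$. The size is at most $2^{\ell+1-i}2^{i+d-1}=2^{\ell+d}$.

Let $A$ have probability at least $2^{-\ell}$. Let $h(x)$ be the probability of its slice at $\lambda_1=x$, and put $E_i=\{x:h(x)\ge2^{-i}\}$. Then
$$h(x)\le2^{-\ell-1}+\sum_{i=0}^{\ell+1}2^{1-i}\,\mathbf 1[x\in E_i].$$
Taking expectations shows that $\Pr[\lambda_1\in E_i]\ge2^{i-\ell-2}/(\ell+2)$ for some $i$.

This $i$ is chosen with probability $1/(\ell+2)$. The first side then meets $E_i$ with probability at least $1-e^{-1/(2\ell+4)}\ge1/(4\ell+8)$. Given a point of this intersection, the other sides meet its slice with probability at least $(2(\ell+d+1))^{-2(d-1)}$. Multiplying the three bounds proves the lemma. ∎

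*Proof of Proposition 3.* Suppose that $a(T(\rho))>1$ for every $\rho$. We find a distribution that $\mathfrak G$ cannot realize.

*Step 1: a uniform margin.* For $\gamma>0$, let
$$T_\gamma(\rho)=\{v:\ \rho(v)+a(\mathrm{pa}(v))<1-\gamma\}.$$
The sets $\{\rho:a(T_\gamma(\rho))>1+\gamma\}$ are open, grow as $\gamma$ decreases, and cover the simplex. By compactness, a single $\gamma>0$ satisfies $a(T_\gamma(\rho))>1+\gamma$ for all $\rho$.

*Step 2: a random code.* Let $d$ be the number of facets, and let $N=2^\ell$. From now on, $\ell\to\infty$ with $\mathfrak G$, $a$ and $\gamma$ fixed. Give $X_v$ the cardinality $q_v=\lfloor N^{a_v}\rfloor+1$, so that $N^{a_v}<q_v\le2N^{a_v}$. There are $Q=\prod_vq_v>N$ outcomes. Let $S$ be a uniformly random set of $N$ of them, and put
$$m=\left\lceil N\,(2(\ell+d+1))^{-2d}\right\rceil=N^{1-o(1)}.$$

*Step 3: a realization has small tables.* Suppose that Eq. (1) realizes the uniform distribution on $S$. Apply Lemma 3 to the preimages of the elements of $S$, and average. This yields a box with side lengths $s_F$ and size $L=\prod_Fs_F\le2^dN$, on which at least $m$ distinct elements of $S$ occur. In particular, $L\ge m>1$.

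Set $\rho_F=\log s_F/\log L$ and $T=T_\gamma(\rho)$. For $v\in T$, the number of inputs of $f_v$ on this box is
$$\prod_{F\ni v}s_F\prod_{u\in\mathrm{pa}(v)}q_u\le2^{d+n}N^{\rho(v)+a(\mathrm{pa}(v))}\le2^{d+n}N^{1-\gamma}.$$

*Step 4: counting.* Identify each side of the box with $\{1,\dots,s_F\}$. Then $S$ contains an $m$-element set specified by the following data.

1. The side lengths, which determine $T$. There are at most $(2^dN)^d=N^{o(m)}$ choices.
2. The tables of the functions $f_v$ for $v\in T$. There are at most $Q^{2^{d+n}N^{1-\gamma}}=N^{o(m)}$ choices.
3. A set of $m$ points of the box. There are at most $(eL/m)^m=N^{o(m)}$ choices.
4. The values of the variables outside $T$ at each of these points. There are at most $(Q/N^{1+\gamma})^m$ choices, since $\prod_{v\in T}q_v\ge N^{a(T)}\ge N^{1+\gamma}$.

These data suffice, because at each chosen point the values in $T$ can be computed from the tables in the nodal ordering.

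The family of $m$-element sets admitting such a description does not depend on $S$, and it has at most $N^{o(m)}(Q/N^{1+\gamma})^m$ members. Each member lies in $S$ with probability at most $(N/Q)^m$. The probability that the uniform distribution on $S$ is realizable is therefore at most $N^{-\gamma m+o(m)}$, which tends to zero. Hence $\mathfrak G$ is not saturated. ∎
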